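\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,enumitem}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\overline{\mathbb{E}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Vh}{\widehat V}
\newcommand{\eapp}{\epsilon_{\rm app}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bt}{\bar\theta}
\newcommand{\GL}{\mathcal G_{\rm Lip}}

\title{Sharp Finite-Time Analysis of Actor-Critic\\ without the Exploration Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

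\begin{abstract}
Online actor-critic with a linear critic is known to find an $\epsilon$-approximate stationary point from $\widetilde{\mathcal O}(\epsilon^{-2})$ samples on a single timescale. This guarantee needs a lower bound $\lambda>0$ on the spectrum of the temporal difference matrix. However, $\lambda$ must tend to zero as features are added, so the guarantee does not cover rich critics on continuous state spaces. We determine what the same algorithm achieves without this assumption. For actor stepsize $\alpha$, critic stepsize $\beta\ge\alpha$ and value functions that are realizable with bounded weights, the worst-case mean squared policy gradient over $T$ Markovian samples is $\Theta(\min\{1,\,1/(\alpha T)+\beta+(\alpha/\beta)^{4/3}\})$, with no dependence on dimension. Hence no fixed stepsize ratio works uniformly, and the sample complexity under the best constant stepsizes is $\Theta(\epsilon^{-11/4})$. It becomes $\Theta(\epsilon^{-5/2})$ if the critic's target is Lipschitz in the policy parameter. When $\lambda>0$, the largest ratio that guarantees single-timescale convergence is of order $\lambda^{3/4}$. Beyond it, the algorithm can fail on a four-state problem.
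\end{abstract}

\section{Introduction}
An actor-critic (AC) method \cite{konda} improves a policy using a value function that is learned at the same time. Finite-time analyses differ in how much time they give the critic. Double-loop methods evaluate each policy accurately before changing it \cite{kumar,xu}. Two-timescale methods update both components at every step, but let the ratio of the actor stepsize to the critic stepsize vanish. For these, Wu et al.\ \cite{wu} proved a sample complexity of $\widetilde{\mathcal O}(\epsilon^{-5/2})$. Single-timescale methods keep the ratio fixed and attain $\mathcal O(\epsilon^{-2})$ with i.i.d.\ samples \cite{csy,og}. Chen and Zhao \cite{cz} obtained $\widetilde{\mathcal O}(\epsilon^{-2})$ for the average reward on a continuous state space, from one Markovian trajectory.

These single-loop results share an \emph{exploration assumption}: the mean temporal difference (TD) matrix is negative definite with margin $\lambda>0$ for every policy. On a continuous state space, this assumption conflicts with the accuracy of the critic. With $d$ features of total norm at most one, the trace of the TD matrix is at least $-2$. Therefore
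\[
\lambda\le 2/d,
\]
however well the policy explores. A vanishing approximation error generally requires $d\to\infty$, and an infinite-dimensional kernel critic always has $\lambda=0$. Meanwhile, the stepsize ratio allowed in \cite{cz} is $\mathcal O(\lambda^3)$. The timescales are thus pushed apart as the critic becomes accurate.

We ask whether this is a property of the algorithm or only of its analysis. \emph{If the exploration assumption is deleted, does single-timescale AC still converge, and what is the best rate that any stepsizes can give?} For a fixed policy, deleting it is harmless: projected TD keeps a rate of $\widetilde{\mathcal O}(T^{-1/2})$ \cite{brs}, which is all that the $\epsilon^{-2}$ complexity would seem to require. We show that with a moving policy it has a polynomial cost, and we find that cost exactly.

\begin{table}[t]
\centering\small
\caption{Online one-step AC with a linear critic and zero approximation error. Constants in the first three rows depend on $\lambda$. Ours depend on the norm of the critic's target, but not on $\lambda$.}
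\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|c|}
\hline
Reference & Condition & Sampling & Ratio $\alpha/\beta$ & Sample complexity\\ \hline
\cite{wu} & $\lambda>0$ & Markovian & vanishing & $\widetilde{\mathcal O}(\epsilon^{-5/2})$\\ \hline
\cite{csy,og} & $\lambda>0$ & i.i.d. & fixed & $\mathcal O(\epsilon^{-2})$\\ \hline
\cite{cz} & $\lambda>0$ & Markovian & $\mathcal O(\lambda^3)$ & $\widetilde{\mathcal O}(\epsilon^{-2})$\\ \hline\hline
This paper & $\lambda>0$ & Markovian & $\Theta(\lambda^{3/4})$ & $\mathcal O(\lambda^{-3/4}\epsilon^{-2})$\\ \hline
This paper & $\lambda\ge0$, Lipschitz target & Markovian & $\Theta(\epsilon^{1/2})$ & $\Theta(\epsilon^{-5/2})$\\ \hline
This paper & $\lambda\ge0$ & Markovian & $\Theta(\epsilon^{3/4})$ & $\Theta(\epsilon^{-11/4})$\\ \hline
\end{tabular}
\end{table}

\subsection{Main Contributions}
Table~\ref{tab} compares our results with earlier ones.

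$\bullet$ We analyze the algorithm of \cite{cz} with features in any separable Hilbert space, assuming only uniform ergodicity and a smooth policy. The mean squared errors of the reward estimator, the critic and the actor are all
\[
\mathcal O\big(1/(\alpha T)+\beta+(\alpha/\beta)^{4/3}+\eapp^2\big),
\]
where $\eapp$ is the approximation error. The TD fixed point need not exist, be unique, or vary continuously with the policy.

$\bullet$ We prove that each of the first three terms is necessary, for all $\alpha\le\beta\le1$ and all $T$, even for the policy gradient alone. This gives the sample complexity $\Theta(\epsilon^{-11/4})$. It also reverses the ranking suggested by the upper bounds in \cite{wu,cz}: two timescales give uniform convergence, while every fixed ratio leaves a worst-case error floor.

$\bullet$ When $\lambda>0$, we show that the critical stepsize ratio is of order $\lambda^{3/4}$ for targets of bounded norm. Below it, the error is $\mathcal O(T^{-1/2}+\eapp^2)$. This improves the bound $\mathcal O(T^{-1/2}\log^2T+\eapp)$ of \cite{cz}, and it needs no separate smoothness assumption on the stationary distribution.

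\subsection{Related Work}
\textbf{Actor-critic methods.} The closest work is \cite{cz}. We use its algorithm and its approach, which goes back to \cite{og}, of solving coupled inequalities for the errors. Later single-loop analyses cover compatible features \cite{wang24} and momentum \cite{kumar26}. Hamza and Chen \cite{hc} remove uniform exploration for an off-policy tabular method, with bounds polynomial in the number of states and the inverse of the smallest stationary probability. Dong et al.\ \cite{dong} use a ridge-regularized least-squares critic and multi-step returns. Those results concern other algorithms. We know of no earlier matching bounds for online one-step AC that are uniform in $\lambda$.

\textbf{TD learning without a spectral bound.} For a fixed policy, rates free of the smallest eigenvalue appear in \cite{brs,lo,kb}. Like \cite{liu}, we measure the progress of TD through a Dirichlet form. We pay for the moving target through the path length of a comparator, as in dynamic regret \cite{zinkevich}. Our comparator averages over extrapolated parameters, a device used for gradient estimation in \cite{arnold,cm}. Markovian noise is handled by the classical Poisson equation method \cite{bmp}.

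\textbf{Lower bounds for coupled iterations.} Ha \cite{ha} gives tight bounds for stochastic gradient descent ascent in nonconvex-P{\L} games, and uses a rescaled limit cycle to show that a certain timescale ratio is necessary. Our four-state example is similar in spirit, but its drift and noise must both come from one Markov decision process. Its analysis is a quantitative form of noise-driven escape from an unstable equilibrium \cite{pemantle}.

\textbf{Notation.} For a random sequence we write $\Av X_t:=\frac1T\sum_{t=0}^{T-1}\E X_t$. We write $\mu f:=\int f\,d\mu$, $\spn(f):=\sup f-\inf f$, and $d_{TV}$ for the total variation distance. The relations $\lesssim,\gtrsim,\asymp$ hide absolute constants.

\section{Preliminaries}
\subsection{Markov decision process}
Consider a Markov decision process (MDP) with a measurable state space $\mathcal S$, a finite action space, a transition kernel $\mathcal P$ and a reward $r(s,a)\in[-1,1]$. A policy $\pi_\theta$ has a Euclidean parameter $\theta$ and score $\psi_\theta(s,a):=\nabla\log\pi_\theta(a|s)$. It induces a state kernel $P_\theta$, a mean reward $r_\theta(s)$ and a stationary distribution $\mu_\theta$. The average reward and the value function are
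\[
J(\theta):=\mu_\theta r_\theta,\qquad V_\theta:=\sum_{n\ge0}\big(P_\theta^nr_\theta-J(\theta)\big).
\]
We write $\E_\theta$ for the expectation over a transition $O=(s,a,s')$ with $s\sim\mu_\theta$, $a\sim\pi_\theta(\cdot|s)$ and $s'\sim\mathcal P(\cdot|s,a)$.

\subsection{Policy gradient theorem}
The policy gradient theorem \cite{sutton} states that
\begin{equation}\label{pg}
\nabla J(\theta)=\E_\theta\big[\big(r(s,a)-J(\theta)+V_\theta(s')-V_\theta(s)\big)\psi_\theta(s,a)\big].
\end{equation}
Adding a constant to $V_\theta$ does not change \eqref{pg}. We therefore measure value errors by their standard deviation, and we also use the Dirichlet form:
\[
|f|_\theta:=\sqrt{\operatorname{Var}_{\mu_\theta}f},\qquad
\mathcal E_\theta(f):=\E_\theta[f(s)(f(s)-f(s'))]=\tfrac12\E_\theta(f(s')-f(s))^2\le2|f|_\theta^2.
\]

\subsection{The online actor-critic algorithm}
Let $\phi$ be a measurable map from $\mathcal S$ into the unit ball of a separable Hilbert space, and let $\Vh_\omega(s):=\ip{\phi(s)}{\omega}$. Fix $U>0$, and let $\Pi$ be the projection onto the ball of radius $2U$. Algorithm~\ref{alg} is the method analyzed in \cite{cz}. As in that analysis, the stepsizes are constant over the run, and the reward estimator $\eta$ uses the critic's stepsize. We write $c:=\alpha/\beta$. The method is \emph{single-timescale} if $c$ does not depend on $T$.

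\begin{algorithm}[H]
\caption{Online Actor-Critic}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input} $s_0$, $\theta_0$, $\|\omega_0\|\le2U$, $|\eta_0|\le1$, and stepsizes $\alpha,\beta\in(0,1]$
\FOR{$t=0,1,\dots,T-1$}
\STATE Draw $a_t\sim\pi_{\theta_t}(\cdot|s_t)$ and $s_{t+1}\sim\mathcal P(\cdot|s_t,a_t)$, and set $r_t=r(s_t,a_t)$
\STATE $\delta_t=r_t-\eta_t+\Vh_{\omega_t}(s_{t+1})-\Vh_{\omega_t}(s_t)$
\STATE $\eta_{t+1}=\eta_t+\beta(r_t-\eta_t)$
\STATE $\omega_{t+1}=\Pi(\omega_t+\beta\delta_t\phi(s_t))$
\STATE $\theta_{t+1}=\theta_t+\alpha\delta_t\psi_{\theta_t}(s_t,a_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Results}
\subsection{Assumptions}
We keep two of the four assumptions of \cite{cz}.

\begin{assumption}[Uniform ergodicity]\label{a1}
There are $m>0$ and $\rho\in(0,1)$ such that $d_{TV}(P_\theta^n(s,\cdot),\mu_\theta)\le m\rho^n$ for all $\theta$, $s$ and $n\ge0$.
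\end{assumption}

\begin{assumption}[Smooth policy]\label{a2}
The probabilities $\pi_\theta(a|s)$ are positive and differentiable in $\theta$. For all $s,a,\theta,\theta'$, we have $\|\psi_\theta(s,a)\|\le B$ and $\|\psi_\theta(s,a)-\psi_{\theta'}(s,a)\|\le L\|\theta-\theta'\|$.
\end{assumption}

Define the exploration constant and the approximation error by
\[
\lambda:=\inf_\theta\inf_{\|z\|=1}\mathcal E_\theta(\Vh_z)\in[0,2],\qquad
\eapp:=\sup_\theta\inf_{\|w\|\le U}|\Vh_w-V_\theta|_\theta .
\]
The TD matrix $A_\theta=\E_\theta[\phi(s)(\phi(s')-\phi(s))^\top]$ satisfies $\mathcal E_\theta(\Vh_z)=-\ip{z}{A_\theta z}$. So the exploration assumption says exactly that $\lambda>0$. We do not impose it. Our $\eapp$ is at most the one in \cite{cz} whenever $U$ bounds the norms of the TD fixed points.

We call a problem \emph{realizable} if $V_\theta=\Vh_{\omega^*(\theta)}$ with $\|\omega^*(\theta)\|\le U$ for all $\theta$. We then call $\omega^*$ a \emph{target}.

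\subsection{Finite-Time Analysis}
The errors of the reward estimator, the critic and the actor are
\[
Y_T:=\Av(\eta_t-J(\theta_t))^2,\qquad Z_T:=\Av|\Vh_{\omega_t}-V_{\theta_t}|_{\theta_t}^2,\qquad G_T:=\Av\|\nabla J(\theta_t)\|^2 .
\]
The critic error is measured on values, because the weights need not be identifiable when $\lambda=0$. The sample complexity is the number of steps needed for $G_T\le\epsilon$. Set
\[
\Delta:=\frac1{\alpha T}+\beta .
\]

\begin{theorem}[Upper bounds]\label{upper}
Under Assumptions \ref{a1} and \ref{a2}, there are $C,c_0>0$, depending only on $(m,\rho,B,L,U)$, such that the following hold for all $0<\alpha\le\beta\le1$ and $T\ge1$.
\begin{enumerate}[label=(\alph*)]
\item For every feature map, $Y_T+Z_T+G_T\le C(\Delta+c^{4/3}+\eapp^2)$.
\item If $c\le c_0\lambda^{3/4}$, then $Y_T+Z_T+G_T\le C(\Delta+\eapp^2)$.
\item If the problem is realizable with an $L_*$-Lipschitz target, where $L_*\ge1$, then $Y_T+Z_T+G_T\le C(\Delta+L_*^2c^2)$.
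\end{enumerate}
\end{theorem}

For the converse, an \emph{instance} consists of an MDP, a policy class, a feature map and an initialization. Let $L_0$ be a sufficiently large absolute constant. Let $\mathfrak M$ be the class of realizable instances satisfying both assumptions with
\[
(m,\rho,B,L,U)=(2,3/4,1,L_0,1).
\]
Let $\mathcal G(\alpha,\beta,T)$ be the supremum of $G_T$ over $\mathfrak M$. Let $\GL(\alpha,\beta,T)$ be the supremum over the instances in $\mathfrak M$ that have an $L_0$-Lipschitz target.

\begin{theorem}[Exact worst-case error]\label{lower}
For all $0<\alpha\le\beta\le1$ and $T\ge1$,
\begin{align*}
\mathcal G(\alpha,\beta,T)&\asymp\min\Big\{1,\ \frac1{\alpha T}+\beta+\Big(\frac\alpha\beta\Big)^{4/3}\Big\},\\
\GL(\alpha,\beta,T)&\asymp\min\Big\{1,\ \frac1{\alpha T}+\beta+\Big(\frac\alpha\beta\Big)^{2}\Big\}.
\end{align*}
For $0<\beta<\alpha\le1$, both quantities are $\gtrsim T^{-1/3}$.
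\end{theorem}

\begin{corollary}[Optimal stepsizes]\label{cor}
We have
\[
\inf_{\alpha,\beta\in(0,1]}\mathcal G(\alpha,\beta,T)\asymp T^{-4/11},\qquad
\inf_{\alpha,\beta\in(0,1]}\GL(\alpha,\beta,T)\asymp T^{-2/5}.
\]
These rates are attained at $(\alpha,\beta)=(T^{-7/11},T^{-4/11})$ and $(T^{-3/5},T^{-2/5})$, respectively. The sample complexities are $\Theta(\epsilon^{-11/4})$ and $\Theta(\epsilon^{-5/2})$.
\end{corollary}

The second pair of exponents is the one used in \cite{wu}. So that schedule is optimal for Lipschitz targets once $\lambda$ is unrestricted. The next theorem shows that a fixed ratio can fail on a very small problem, however long the run.

\begin{theorem}[Failure of a single timescale]\label{fail}
There is an absolute $c_1>0$ with the following property. For each $c\in(0,c_1]$, there is an instance in $\mathfrak M$ with four states, six actions, scalar $\theta$ and $\omega$, and $\lambda\ge(c/96)^{4/3}$, on which
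\[
G_T\ge c_1c^{4/3}\qquad\text{whenever }\alpha/\beta=c\text{ and }\Delta\le c_1c^{4/3}.
\]
In particular, $\liminf_{T\to\infty}G_T>0$ for $\alpha=c/\sqrt T$ and $\beta=1/\sqrt T$.
\end{theorem}

Theorems \ref{upper}(b) and \ref{fail} locate the critical ratio on $\mathfrak M$ up to a constant. Every ratio $c\le c_0\lambda^{3/4}$ gives $G_T=\mathcal O(1/(c\sqrt T))$ with these stepsizes, while a ratio $c\le96\lambda^{3/4}$ can fail. This statement keeps $U$ fixed. If one knows only the bound $U=\mathcal O(1/\lambda)$ used in \cite{cz}, our constants depend on $\lambda$ through $U$.

The lower bounds concern Algorithm~\ref{alg}, and are not information-theoretic. The hard instances in Theorem~\ref{lower} may depend on $(\alpha,\beta,T)$. The one in Theorem~\ref{fail} depends only on $c$.

\subsection{Proof Sketch}
Earlier proofs track the distance from $\omega_t$ to the TD fixed point. They use $\lambda$ twice: to contract this distance, and to show that the fixed point moves smoothly. Neither is available here.

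\textbf{Step 1: Reward estimation error analysis.} We compare $\eta_t$ with $J(\bt_t)$, where $\bt_t$ is an exponential average of the actor iterates. Averaging removes most of the noise from the motion of the actor. The reward error is then controlled by the lag $D_T=\Av\|\theta_t-\bt_t\|^2$.

\textbf{Step 2: Critic error analysis.} Fix a length $\ell$. We maintain a probability measure on policy parameters with mean $\bt_t$ and variance at most $\ell^2$, and we average good critic weights against it. Since $V_\theta$ is smooth in $\theta$, this comparator represents $V_{\bt_t}$ with error $\mathcal O(\ell^2)$. It moves at most $\mathcal O(1/\ell)$ times as fast as $\bt_t$, in any dimension. We also subtract a multiple of the mean feature from the weight error. This cancels the effect of the reward error, which the Dirichlet form cannot absorb.

\textbf{Step 3: Policy gradient norm analysis.} The bias of the actor is bounded by the critic's value error. This controls $G_T$ and $D_T$ in terms of $Z_T$.

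\textbf{Step 4: Interconnected iteration system analysis.} Solving the inequalities gives an error of order $\Delta+\ell^4+c^2/\ell^2$, and $\ell=c^{1/3}$ balances the last two terms. When $\lambda>0$, an interpolation argument improves the speed factor of the comparator to $\lambda^{-1/4}$. Converting value error to weight error costs another $\lambda^{-1/2}$, which gives the threshold $\lambda^{3/4}$.

\textbf{Lower bounds.} A bandit gives the term $1/(\alpha T)$. The term $\beta$ comes from a critic with about $1/\beta$ features. Noise in the irrelevant coordinates triggers the projection, which erases the one relevant coordinate. For $c^{4/3}$, we use a feature of size $\ell^2$ and a target that changes by a constant over a distance $\ell$. At ratio $96\ell^3$, the critic's lag turns the optimal policy into a repelling spiral.

\section{Conclusion and Discussion}
We determined the worst-case error of online AC without the exploration assumption, up to constants, whenever the actor stepsize is at most the critic stepsize. A single timescale is safe up to a ratio of order $\lambda^{3/4}$. A guarantee that is uniform over feature maps requires two timescales and $\Theta(\epsilon^{-11/4})$ samples. Our lower bound of order $\beta$ uses the projection, so an unprojected critic might do better. The sharp rates for that variant, for time-varying stepsizes and for a separately tuned reward estimator remain open.

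\appendix
\section{Notation}
The constant $C$ may change from line to line and depends only on $(m,\rho,B,L,U)$. Let $\F_t$ be the history up to and including $s_t$, and let $O_t=(s_t,a_t,s_{t+1})$. The iterates are $\F_t$-measurable, with $|\eta_t|\le1$ and $|\delta_t|\le2+4U$. In one step, $\theta_t$ moves by at most $C\alpha$, and $\omega_t,\eta_t$ move by at most $C\beta$. Put
\[
y_t:=\eta_t-J(\theta_t),\qquad f_t:=\Vh_{\omega_t}-V_{\theta_t},\qquad\bar\phi(\theta):=\mu_\theta\phi .
\]
The TD error of the current iterates on a transition $O$ is
\begin{equation}\label{td}
\delta_t(O)=\big[r(s,a)-J(\theta_t)+V_{\theta_t}(s')-V_{\theta_t}(s)\big]-y_t+f_t(s')-f_t(s).
\end{equation}
Under $\pi_{\theta_t}$, the bracket has mean zero given $s$. The expectation $\E_{\theta_t}$ acts on $O$ only.

\section{Preliminary Lemmas}
The following lemmas use only Assumptions \ref{a1} and \ref{a2}, and are proved in Appendix~\ref{supp}. Call a Banach-space-valued function of $\theta$ \emph{regular} if it and its derivative are bounded by $C$ and the derivative is $C$-Lipschitz.

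\begin{lemma}[Regularity]\label{reg}
Let $R_\theta f:=\sum_{n\ge0}(P_\theta^nf-\mu_\theta f)$. Then $P_\theta$, $\mu_\theta$ and $R_\theta$ are regular as operators on bounded functions with the supremum norm. Consequently, $J$ is regular, $V_\theta$ is regular in the supremum norm, and $\bar\phi$ is $C$-Lipschitz.
\end{lemma}

\begin{lemma}[Comparison of seminorms]\label{norms}
For bounded $f$ and all $\theta,\xi$,
\[
|f|_\theta^2\le C\mathcal E_\theta(f),\qquad|f|_\theta\le2|f|_\xi+C\spn(f)\|\theta-\xi\|^2.
\]
\end{lemma}

\begin{lemma}[Markovian noise]\label{noise}
(i) For bounded $\F_t$-measurable random functions $F_t:\mathcal S\to\mathbb R$,
\[
\big|\Av[F_t(s_t)-\mu_{\theta_t}F_t]\big|\le C\Big(\frac1T+\alpha\Big)\max_{t\le T}\E\|F_t\|_\infty+C\,\Av\|F_{t+1}-F_t\|_\infty .
\]
(ii) Let $\alpha\le\beta$. If $F_t$ are $\F_t$-measurable functions of a transition, with $\|F_t\|_\infty\le M$ and $\|F_{t+1}-F_t\|_\infty\le M\beta$, then $|\Av[F_t(O_t)-\E_{\theta_t}F_t]|\le CM\Delta$.
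\end{lemma}

\begin{lemma}[Slow comparator]\label{comp}
Let $\ell>0$ satisfy $\ell^2\ge\eapp$. For every adapted parameter sequence $(\bt_t)$, there is an adapted sequence $(w_t)$ with $\|w_t\|\le U$ such that, for all $t$ and $\theta$,
\[
|\Vh_{w_t}-V_\theta|_\theta\le C\big(\ell^2+\|\theta-\bt_t\|\big),\qquad
\|w_{t+1}-w_t\|\le\frac{C\|\bt_{t+1}-\bt_t\|}{\max\{\ell,\lambda^{1/4}\}} .
\]
\end{lemma}

\section{Proof of Theorem \ref{upper}}
Let $K\ge1$ be a constant, to be fixed in Step 4. Until then, $C$ does not depend on $K$. Suppose that $Kc\le1$, and define
\[
\bt_0=\theta_0,\qquad d_t:=\theta_t-\bt_t,\qquad\bt_{t+1}:=\bt_t+K\alpha d_t,\qquad D_T:=\Av\|d_t\|^2 .
\]
Then $K\alpha\le\beta\le1$ and $d_{t+1}=(1-K\alpha)d_t+\alpha\delta_t\psi_{\theta_t}(s_t,a_t)$. By induction, $\|d_t\|\le C/K$. Hence $d_t$ and $\bt_t$ move by at most $C\alpha$ in one step.

Suppose also that we have numbers $\ell,\Gamma\ge0$ with $\Gamma c\le1$, and an adapted sequence with $\|w_t\|\le U$ and
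\begin{equation}\label{w}
|\Vh_{w_t}-V_{\theta_t}|_{\theta_t}\le C(\ell^2+\|d_t\|),\qquad\|w_{t+1}-w_t\|\le C\Gamma K\alpha\|d_t\|.
\end{equation}
In particular, $\|w_{t+1}-w_t\|\le C\beta$. We choose this sequence in Step 4.

\subsection{Step 1: Reward estimation error analysis}
Let $u_t:=\eta_t-J(\bt_t)$ and $j_t:=J(\bt_{t+1})-J(\bt_t)$. The segment from $\bt_t$ to $\bt_{t+1}$ has length at most $\beta\|d_t\|$ and lies within distance $\|d_t\|$ of $\theta_t$. Lemma~\ref{reg} therefore gives
\begin{equation}\label{j}
|u_t-y_t|\le C\|d_t\|,\qquad|j_t|\le C\beta\|d_t\|\big(\|\nabla J(\theta_t)\|+\|d_t\|\big)\le C\beta\|d_t\|.
\end{equation}
Since $u_{t+1}=u_t+\beta(r_t-\eta_t)-j_t$,
\[
u_{t+1}^2\le u_t^2+2\beta u_t(r_t-\eta_t)+C\beta|u_t|\|d_t\|+C\beta^2 .
\]
Average over $t$ and divide by $\beta$. By Lemma~\ref{noise}(ii), we may replace $r_t-\eta_t$ by its stationary mean $-y_t$ at a cost of $C\Delta$. With \eqref{j}, this gives $\Av u_t^2\le C\Delta+C(D_T\,\Av u_t^2)^{1/2}$. Thus
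\begin{equation}\label{Y}
\Av u_t^2+Y_T\le C(\Delta+D_T).
\end{equation}

\subsection{Step 2: Critic error analysis}
Write $\bar\phi_t:=\bar\phi(\bt_t)$, and define
\begin{gather*}
z_t:=\omega_t-w_t-u_t\bar\phi_t,\qquad Q_T:=\Av\|z_t\|^2,\\
g_t(O):=\delta_t(O)\phi(s)-(r(s,a)-\eta_t)\bar\phi_t,\qquad n_t:=\omega_t+\beta\delta_t\phi(s_t)-\omega_{t+1}.
\end{gather*}
Then $\|z_t\|\le C$ and
\begin{equation}\label{z}
z_{t+1}-z_t=\beta g_t(O_t)-n_t-(w_{t+1}-w_t)+j_t\bar\phi_t-u_{t+1}(\bar\phi_{t+1}-\bar\phi_t).
\end{equation}
Each term on the right has norm at most $C\beta$. Hence
\begin{equation}\label{z2}
\|z_{t+1}\|^2\le\|z_t\|^2+2\ip{z_t}{z_{t+1}-z_t}+C\beta^2 .
\end{equation}
We bound the inner product of $z_t$ with each term of \eqref{z}.

\emph{The TD term.} By \eqref{td},
\[
\E_{\theta_t}g_t=\E_{\theta_t}[(f_t(s')-f_t(s))\phi(s)]+y_t(\bar\phi_t-\bar\phi(\theta_t)).
\]
By \eqref{w},
\begin{equation}\label{zf}
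|\Vh_{z_t}-f_t|_{\theta_t}\le C(\ell^2+\|d_t\|+|u_t|).
\end{equation}
The difference $f_t(s')-f_t(s)$ has stationary mean zero. Cauchy--Schwarz, Lemma~\ref{norms} and Young's inequality therefore give
\begin{align*}
\ip{z_t}{\E_{\theta_t}g_t}&\le-\mathcal E_{\theta_t}(f_t)+2|f_t|_{\theta_t}|\Vh_{z_t}-f_t|_{\theta_t}+C|y_t|\|d_t\|\\
&\le-C^{-1}|f_t|_{\theta_t}^2+C(\ell^4+\|d_t\|^2+u_t^2).
\end{align*}
Lemma~\ref{noise}(ii) applies to $\ip{z_t}{g_t(\cdot)}$ with $M=C$.

\emph{The projection.} If $n_t\ne0$, then $n_t$ is a positive multiple of $\omega_{t+1}$, and $\|\omega_{t+1}\|=2U$. Using $\|w_t\|\le U$ and $|u|-U\le u^2/(4U)$, we get
\[
-\ip{z_t}{n_t}\le(|u_t|-U+C\beta)\|n_t\|\le C\beta(u_t^2+\beta).
\]

\emph{The remaining terms.} By \eqref{w}, \eqref{j} and Lemma~\ref{reg}, they contribute at most
\[
C\beta\|d_t\|\Big(K\Gamma c\|z_t\|+\|\nabla J(\theta_t)\|+\|d_t\|+|u_t|+\beta\Big).
\]
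Now average \eqref{z2}, divide by $\beta$ and use \eqref{Y}. We obtain
\begin{equation}\label{Z}
Z_T\le C\Big(\Delta+\ell^4+D_T+\sqrt{D_TG_T}+K\Gamma c\sqrt{Q_TD_T}\Big).
\end{equation}

\subsection{Step 3: Policy gradient norm analysis}
Let $h_t:=\E_{\theta_t}[\delta_t(O)\psi_{\theta_t}(s,a)]$. The score has mean zero, so \eqref{pg} and \eqref{td} give $\|h_t-\nabla J(\theta_t)\|\le2B|f_t|_{\theta_t}$. By smoothness,
\[
J(\theta_{t+1})\ge J(\theta_t)+\alpha\ip{\nabla J(\theta_t)}{\delta_t\psi_{\theta_t}(s_t,a_t)}-C\alpha^2 .
\]
Averaging and applying Lemma~\ref{noise}(ii) gives $G_T\le C\Delta+C\sqrt{G_TZ_T}$. Hence
\begin{equation}\label{G}
G_T+\Av\|h_t\|^2\le C(\Delta+Z_T).
\end{equation}
The lag satisfies
\[
\|d_{t+1}\|^2\le(1-2K\alpha)\|d_t\|^2+2\alpha\ip{d_t}{\delta_t\psi_{\theta_t}(s_t,a_t)}+C\alpha^2 .
\]
The same argument gives $KD_T\le C\Delta+C\sqrt{D_T(\Delta+Z_T)}$, and so
\begin{equation}\label{D}
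D_T\le C(\Delta+Z_T/K^2).
\end{equation}

\subsection{Step 4: Interconnected iteration system analysis}
By \eqref{G} and \eqref{D},
\[
D_T+\sqrt{D_TG_T}\le2KD_T+G_T/K\le C(K\Delta+Z_T/K).
\]
Fix $K$ so large that the resulting coefficient of $Z_T$ on the right of \eqref{Z} is at most $1/2$. This choice depends only on $(m,\rho,B,L,U)$, so we now absorb $K$ into $C$. We have shown that
\begin{equation}\label{sys}
Z_T\le C\Big(\Delta+\ell^4+\Gamma c\sqrt{Q_T(\Delta+Z_T)}\Big),\qquad Y_T+G_T\le C(\Delta+Z_T).
\end{equation}
Since $Q_T\le C$, it follows that
\begin{equation}\label{fin}
Y_T+Z_T+G_T\le C(\Delta+\ell^4+\Gamma^2c^2).
\end{equation}
The left side is always at most $C$. So (a) and (c) are trivial if $Kc>1$, and (c) is trivial if $L_*c>1$.

For (a), apply Lemma~\ref{comp} with $\ell=\max\{c^{1/3},\eapp^{1/2}\}$, and take $\Gamma=1/\ell$. Then \eqref{w} holds and $\Gamma c\le c^{2/3}\le1$. The claim follows from \eqref{fin}.

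For (c), take $w_t=\omega^*(\bt_t)$, $\ell=0$ and $\Gamma=L_*$. Then \eqref{w} holds by Lemma~\ref{reg}, and \eqref{fin} applies.

For (b), apply Lemma~\ref{comp} with $\ell^4=\beta+\eapp^2$, and take $\Gamma=\lambda^{-1/4}$. Since $\lambda\le2$, a small $c_0$ ensures $Kc\le1$ and $\Gamma c\le1$. By the definition of $\lambda$, together with \eqref{zf}, \eqref{Y} and \eqref{D},
\[
\lambda Q_T\le2\Av|\Vh_{z_t}|_{\theta_t}^2\le C(Z_T+\Delta+\ell^4).
\]
So \eqref{sys} gives $Z_T\le C(\Delta+\ell^4)+Cc\lambda^{-3/4}(Z_T+\Delta+\ell^4)$. Taking $c_0\le1/(2C)$ finishes the proof. \qed

\section{Proof of the Lower Bounds}
All constants in this section are absolute. Every instance has scalar $\theta$, $U=1$, $\omega_0=0$ and $\eta_0=0$, with an arbitrary initial state. Thus $|\delta_t|\le6$. A \emph{sign with mean $p$} takes the value $a\in\{\pm1\}$ with probability $(1+ap)/2$, and its score is $ap'/(1+ap)$. We use two elementary facts.

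First, for $g\in(0,1]$, replace $\pi_\theta$ by $\pi_{\sqrt g\theta}$ and rescale $\theta_0$ accordingly. This preserves both classes of instances. The sequence $\sqrt g\,\theta_t$ follows the original algorithm with actor stepsize $g\alpha$, and squared gradients are multiplied by $g$. Hence
\begin{equation}\label{scale}
\mathcal G(\alpha,\beta,T)\ge g\,\mathcal G(g\alpha,\beta,T),\qquad\text{and likewise for }\GL .
\end{equation}
Second, $\eta_t=\sum_{i<t}\beta(1-\beta)^{t-1-i}r_i$. The weights sum to at most $1$, and their squares sum to at most $\beta$. Splitting each reward into its conditional mean and a martingale difference shows that
\begin{equation}\label{eta}
|\E[r_i|\F_i]|\le C\kappa\ \text{ for all }i\quad\Longrightarrow\quad\E\eta_t^2\le C(\kappa^2+\beta).
\end{equation}

\subsection{Step 1: The actor stepsize}
\begin{proposition}\label{p1}
For all $\alpha,\beta\in(0,1]$, we have $\GL(\alpha,\beta,T)\gtrsim\min\{1,\alpha+1/(\alpha T)\}$.
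\end{proposition}
\begin{proof}
Take one state and $\phi=0$. An action is a pair $(a,k)$ of independent signs with means $\frac14\sin\theta$ and $\frac14\cos\theta$, and the reward is $k$. Then $V_\theta=0$, $J=\frac14\cos\theta$, $|\psi_\theta|\le2/3$ and $|\delta_t|\le2$. Start at $\theta_0=\pi/2$.

If $\alpha T\le1/2$, then $|\theta_t-\pi/2|\le2/3$ throughout, so $G_T\gtrsim1$. Applying \eqref{scale} with $g=\min\{1,1/(2\alpha T)\}$ gives the bound $\min\{1,1/(\alpha T)\}$.

The increment of $\theta_t$ has conditional mean $-\frac\alpha4\sin\theta_t$. The score of $a$ is centered and independent of $k$, so the conditional second moment of the increment is at least $\alpha^2\operatorname{Var}(k)\cos^2\theta_t/16\ge\alpha^2\cos^2\theta_t/20$. Taylor's formula gives
\[
\E[\sin^2\theta_{t+1}-\sin^2\theta_t\mid\F_t]\ge\alpha^2/20-C\alpha\sin^2\theta_t-C\alpha^3 .
\]
Since $\sin^2\theta_0=1$, the average of the left side is nonpositive. Thus $G_T\gtrsim\alpha$ for all $\alpha$ below an absolute constant. By \eqref{scale}, the bound extends to all $\alpha\le1$.
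\end{proof}

\subsection{Step 2: The critic stepsize}
\begin{proposition}\label{p2}
For all $\alpha,\beta\in(0,1]$, we have $\GL(\alpha,\beta,T)\gtrsim\vartheta:=\min\{1,\max\{\beta,1/(\beta T)\}\}$.
\end{proposition}
\begin{proof}
Let $\iota>0$ be a small absolute constant, chosen last. Put $N=\lceil1/(\iota\vartheta)\rceil$ and $\kappa=N^{-1/2}$. If $\alpha>\kappa^2$, then Proposition~\ref{p1} suffices. So assume $\alpha\le\kappa^2$.

\emph{The instance.} States are vectors $s\in\{\pm1\}^N$ with last coordinate $1$, and $\phi(s)=\kappa s$. An action is a pair $(a,k)$ of independent signs with means $p=\frac14\sin\theta$ and $\frac\kappa4\cos\theta$. The reward is $(k+\kappa s^{(1)})/2$. The next state has first coordinate $a$, and its coordinates $2,\dots,N-1$ are fresh uniform signs. The chain mixes in one step, and
\[
J=\tfrac\kappa8(\cos\theta+\sin\theta),\qquad V_\theta(s)=\tfrac\kappa2(s^{(1)}-p),\qquad\omega^*=\tfrac12(e_1-pe_N).
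\]
So the instance is in $\mathfrak M$ and has a Lipschitz target. Start at $\theta_0=0$.

\emph{The critic does not learn its first coordinate.} For any $\F_t$-measurable $z$, we have $\E[\ip{z}{\phi(s_{t+1})}^2|\F_t]\le2\kappa^2\|z\|^2$. The projection multiplies by a scalar in $[0,1]$, so
\[
|\Vh_{\omega_{t+1}}(s_{t+1})|\le|\ip{\omega_t}{\phi(s_{t+1})}|+6|\ip{\phi(s_t)}{\phi(s_{t+1})}|.
\]
Let $\bar\delta_t:=\E[\delta_t|\F_t]$. The last two bounds and \eqref{eta} yield
\begin{equation}\label{small}
\E\,\Vh_{\omega_t}(s_t)^2\le C\kappa^2,\qquad\E\bar\delta_t^2\le C(\kappa^2+\beta).
\end{equation}
Put $\varsigma:=\kappa^2+\kappa\sqrt\beta$. Since $\beta\le\vartheta$, we have $\varsigma\le2\sqrt\iota\,\vartheta$.

Let $I_t:=\beta\delta_t\phi(s_t)$, and consider
\[
\Psi(\omega):=(\omega^{(1)})^2(128-\|\omega\|^2).
\]
On the ball of radius $8$, this function is nonnegative and nondecreasing along rays from the origin. Hence $\Psi(\omega_{t+1})\le\Psi(\omega_t+I_t)$. Expanding, with $|I_t^{(1)}|\le6\beta\kappa$ and $\|I_t\|\le6\beta$, gives
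\[
\Psi(\omega_{t+1})\le\Psi(\omega_t)+\ip{\nabla\Psi(\omega_t)}{I_t}-(\omega_t^{(1)})^2\|I_t\|^2+C\beta^2\kappa .
\]
We have $|\ip{\nabla\Psi(\omega_t)}{\phi(s_t)}|\le C(\kappa+|\Vh_{\omega_t}(s_t)|)$. By \eqref{small}, the linear term has expectation at most $C\beta\varsigma$. Also, $\E[\|I_t\|^2|\F_t]\ge\beta^2\operatorname{Var}(k/2)\ge\beta^2/5$. Since $\Psi(\omega_0)=0$, summation gives $\Av(\omega_t^{(1)})^2\le C\varsigma/\beta$.

Expanding $(\omega_t^{(1)}+I_t^{(1)})^2$ in the same way shows that $\E(\omega_t^{(1)})^2$ grows by at most $C\beta\varsigma$ per step. Together, the two bounds give
\[
\Av(\omega_t^{(1)})^2\le C\varsigma\min\{1/\beta,\beta T\}\le C\varsigma/\vartheta\le C\sqrt\iota .
\]

\emph{The actor stays near the wrong point.} The conditional mean of $\delta_t\psi_{\theta_t}$ is $\frac\kappa8(2\omega_t^{(1)}\cos\theta_t-\sin\theta_t)$. Therefore
\[
\E[\cos\theta_{t+1}-\cos\theta_t\mid\F_t]\ge\tfrac{\alpha\kappa}8\big(\sin^2\theta_t-2|\omega_t^{(1)}|\big)-C\alpha^2 .
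\]
Since $\cos\theta_0=1$ and $\alpha/\kappa\le\sqrt\iota$, we get $\Av\sin^2\theta_t\le C\iota^{1/4}$. Choose $\iota$ so that this is at most $1/16$. As $J'(\theta)^2\ge\frac{\kappa^2}{64}(1-2|\sin\theta|)$, we conclude that $G_T\ge\kappa^2/128\gtrsim\vartheta$.
\end{proof}

\subsection{Step 3: The stepsize ratio}
\begin{proposition}\label{p3}
There are absolute constants $\ell_0,c_2\in(0,1/10)$ with the following property. For $0<\ell\le\ell_0$ and $0<\kappa\le\ell^2$, there is an instance in $\mathfrak M$ with four states, six actions, a scalar critic, $\lambda\ge\kappa^2$ and a $(1/\ell)$-Lipschitz target, on which
\[
G_T\ge c_2\kappa^2\qquad\text{whenever }\alpha/\beta=96\kappa\ell\text{ and }\Delta\le c_2\kappa^2 .
\]
\end{proposition}
\begin{proof}
The constants $\ell_0$ and $c_2$ are chosen last, and $C$ does not depend on them. Fix a smooth odd function $\zeta$ with $0\le\zeta'\le1$, equal to the identity on $[-1,1]$ and constant on $[2,\infty)$. Fix a smooth nonincreasing $\chi$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
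\[
p(\theta)=\frac{\zeta(\theta)}4,\qquad v(\theta)=-\frac\kappa2\zeta\Big(\frac\theta\ell\Big),\qquad
q(\theta)=-p(\theta)v(\theta)-\frac\kappa{16}\int_0^\theta\zeta\Big(\frac u\ell\Big)\chi\Big(\frac{|u|}8\Big)du .
\]
Then $|p|\le1/2$ and $|p'|\le1/4$. Moreover, $|v|,|q|\le C\kappa$, $|v'|,|q'|\le C\ell$, and all second derivatives are bounded by $C$.

\emph{The instance.} States are $s=(\sigma,\tau)\in\{\pm1\}^2$, and $\phi(s)=\kappa(\sigma-\tau)$. The actions are as follows, with $k,a,b\in\{\pm1\}$.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
Action & Probability & Reward & Next state\\ \hline
stay $k$ & $(1+kq)/4$ & $k$ & $(\sigma,\tau)$\\ \hline
move $(a,b)$ & $(1+ap)(1+3bv)/8$ & $b(2\sigma-\tau)/3$ & $(a,\sigma)$\\ \hline
\end{tabular}
\end{center}
For small $\ell_0$, the scores are bounded by $1$ and are $C$-Lipschitz. Under $\mu_\theta$, the coordinates are independent signs with mean $p$. The chain reaches this law after two moves, so its distance from it at time $n$ is at most $(n+1)2^{-n}\le2(3/4)^n$. Direct calculation gives
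\[
r_\theta=\tfrac12\big(q+v(2\sigma-\tau)\big),\qquad J=\tfrac12(q+pv),\qquad(I-P_\theta)(\sigma-\tau)=\tfrac12(2\sigma-\tau-p).
\]
It follows that
\[
V_\theta=v(\sigma-\tau),\qquad\omega^*=-\tfrac12\zeta(\theta/\ell),\qquad\mu_\theta\phi=0,\qquad\mathcal E_\theta(\phi)=\tfrac32\kappa^2(1-p^2)\ge\kappa^2 .
\]
This verifies the stated properties of the instance. Start at $\theta_0=\ell$.

\emph{Confinement.} Suppose $2\le|\theta_t|\le8$. Then $p'=v'=0$, so a move leaves $\theta_t$ unchanged. A stay changes it by $\alpha(1-k\eta_t)q'/(1+kq)$, which is zero or has the sign of $-\theta_t$. Every step has length at most $6$, so $|\theta_t|\le8$ for all $t$. With $x_t:=\theta_t/\ell$, we therefore have
\begin{equation}\label{grad}
J'(\theta_t)=-\tfrac\kappa{32}\zeta(x_t).
\end{equation}

\emph{The drift.} Let $X_t=(x_t,\omega_t)$. Since $\alpha/\ell=96\beta\kappa$, its increment before projection is
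\[
I_t=\beta\kappa\,\delta_t\,(96\psi_{\theta_t},\ \sigma_t-\tau_t),\qquad\|I_t\|\le C\beta\kappa .
\]
We have $\E[I_t|\F_t]=M_t(s_t)$, where, with all functions evaluated at $\theta_t$,
\[
M_t(s)=\beta\kappa\Big(48\big[q'+v'(2\sigma-\tau)+\kappa p'\omega_t\big],\ (\sigma-\tau)\big[r_\theta(s)-\eta_t+(P_\theta-I)\Vh_{\omega_t}(s)\big]\Big).
\]
Hence
\begin{equation}\label{M}
\|M_t\|_\infty\le C\beta\kappa(\ell+|\eta_t|),\qquad\|M_{t+1}-M_t\|_\infty\le C\beta^2\kappa .
\end{equation}
The stationary means of the two updates are
\begin{equation}\label{means}
\E_{\theta_t}[\delta_t\psi_{\theta_t}]=J'+\tfrac12p'(\kappa\omega_t-v),\qquad
\E_{\theta_t}[\delta_t\phi]=-\tfrac32\kappa^2(1-p^2)\big(\omega_t+\tfrac12\zeta(x_t)\big).
\end{equation}
When $|x_t|\le1$, we have $p'=1/4$ and $p^2\le\ell^2$. In that region,
\[
\mu_{\theta_t}M_t=3\beta\kappa^2\big(SX_t+\mathcal O(\ell^2\|X_t\|)\big),\qquad
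S=\begin{pmatrix}1&4\\-1/4&-1/2\end{pmatrix}.
\]
The positive definite form $W(x,\omega)=x^2+6x\omega+16\omega^2$ satisfies $\ip{\nabla W(X)}{SX}=W(X)/2$. Also $W\ge\max\{7x^2/16,7\omega^2\}$, so $W\le1/4$ implies $|x|,|\omega|<1$.

Write $W_t=W(X_t)$. For small $\ell_0$ there is an absolute $c_3>0$ such that, whenever $W_t\le1/4$,
\begin{equation}\label{repel}
\ip{\nabla W(X_t)}{\mu_{\theta_t}M_t}\ge\beta\kappa^2W_t,\qquad\E[W(I_t)|\F_t]\ge c_3\beta^2\kappa^2 .
\end{equation}
For the second bound, note that a move has probability $1/2$ and a score of magnitude at least $1/5-C\ell\ge1/6$. Given a move and the sign $a$, the sign $b$ gives $\delta_t$ a variance of at least $(1-9v^2)/9\ge1/10$.

\emph{The iterates avoid the origin.} For an absolute constant $K_1\ge1$, let
\[
H(w):=\int_0^w\frac{\chi(8u)}{u+K_1\beta}\,du,\qquad\Lambda:=H\circ W .
\]
Then $\|\nabla^j\Lambda\|\le C\beta^{-j/2}$ for $j=1,2,3$, and $H''\ge-H'/(K_1\beta)-C$, with $C$ independent of $K_1$. The function $\Lambda$ is constant and maximal on $\{W\ge1/4\}$. If the projection acts, the points before and after it both lie in this set. So $\Lambda(X_{t+1})=\Lambda(X_t+I_t)$ always, and Taylor's formula gives
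\begin{align*}
\Lambda(X_{t+1})-\Lambda(X_t)\ge{}&H'(W_t)\big(\ip{\nabla W(X_t)}{I_t}+W(I_t)\big)\\
&+\tfrac12H''(W_t)\ip{\nabla W(X_t)}{I_t}^2-C\beta^{3/2}\kappa^3 .
\end{align*}
The term with $H''$ is at least $-C\beta\kappa^2H'(W_t)W_t/K_1-C\beta^2\kappa^2$. Fix $K_1\ge2C$, and set $F_t(s):=\ip{\nabla\Lambda(X_t)}{M_t(s)}$. By \eqref{repel},
\begin{equation}\label{lyap}
\begin{aligned}
\E[\Lambda(X_{t+1})-\Lambda(X_t)|\F_t]\ge{}&\beta\kappa^2\Big(H'(W_t)\big(\tfrac12W_t+c_3\beta\big)-C\sqrt\beta\Big)\\
&+F_t(s_t)-\mu_{\theta_t}F_t .
\end{aligned}
\end{equation}
Here $H'(W_t)(\frac12W_t+c_3\beta)\ge c_4\mathbf 1\{W_t\le1/8\}$, where $c_4=\min\{1/2,c_3/K_1\}$.

By \eqref{M} and the bounds on the derivatives of $\Lambda$,
\[
\|F_t\|_\infty\le C\sqrt\beta\,\kappa,\qquad\|F_{t+1}-F_t\|_\infty\le C\beta\kappa^2(\ell+|\eta_t|)+C\beta^{3/2}\kappa .
\]
The hypothesis on $\Delta$ gives $1/T\le\alpha\le\beta\le c_2\kappa^2$. Then \eqref{eta} gives $\E|\eta_t|\le C\kappa$. By Lemma~\ref{noise}(i), the last line of \eqref{lyap} has average at most $C\beta\kappa^2(\ell+\sqrt{c_2})$ in absolute value. The left side of \eqref{lyap} has nonpositive average, because $W_0=1$. Hence
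\[
\Av\mathbf 1\{W_t\le1/8\}\le C(\ell_0+\sqrt{c_2})\le1/2
\]
for small $\ell_0$ and $c_2$. If $W>1/8$, then $\zeta(x)^2+\omega^2\ge1/152$: either $|\zeta(x)|\ge1$, or $\zeta(x)=x$ and $W\le19(x^2+\omega^2)$. Thus
\begin{equation}\label{away}
\Av\zeta(x_t)^2+\Av\omega_t^2\ge1/304 .
\end{equation}

\emph{The gradient stays large.} We have $\omega_{t+1}^2\le\omega_t^2+2\beta\omega_t\delta_t\phi(s_t)+C\beta^2\kappa^2$ and $\omega_0=0$. Apply Lemma~\ref{noise}(ii) with $M=C\kappa$, and use \eqref{means}. This gives
\[
\Av\big[(1-p(\theta_t)^2)\,\omega_t\big(\omega_t+\tfrac12\zeta(x_t)\big)\big]\le C\Delta/\kappa\le C\kappa .
\]
So $\Av\omega_t^2\le C\,\Av\zeta(x_t)^2+C\kappa$. For small $\ell_0$, \eqref{away} now yields $\Av\zeta(x_t)^2\ge1/C$. The claim follows from \eqref{grad}, after decreasing $c_2$ if necessary.
\end{proof}

\subsection{Step 4: Combining the instances}
Take $L_0\ge1/\ell_0$ large enough to bound the Lipschitz constants of the scores in the three constructions.

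\begin{proof}[Proof of Theorem \ref{fail}]
Apply Proposition~\ref{p3} with $\ell=(c/96)^{1/3}$ and $\kappa=\ell^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\alpha\le\beta$. The upper bounds follow from parts (a) and (c) of Theorem~\ref{upper}, and from $G_T\le C$. Propositions \ref{p1} and \ref{p2} give $\mathcal G\ge\GL\gtrsim\min\{1,\Delta\}$.

For the ratio term, put $g=96\ell_0^3\le1$. For $\mathcal G$, take $\ell=\ell_0c^{1/3}$ and $\kappa=\ell^2$, so that $\kappa^2\asymp c^{4/3}$. For $\GL$, take $\ell=\ell_0$ and $\kappa=\ell_0^2c$, so that $\kappa^2\asymp c^2$. In both cases $g\alpha/\beta=96\kappa\ell$. If $1/(g\alpha T)+\beta\le c_2\kappa^2$, then Proposition~\ref{p3} and \eqref{scale} give the lower bound $gc_2\kappa^2$. Otherwise $\kappa^2\lesssim\min\{1,\Delta\}$, which is already a lower bound.

Now let $\alpha>\beta$. By \eqref{scale} and the case just proved,
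\[
\GL(\alpha,\beta,T)\ge(\beta/\alpha)\,\GL(\beta,\beta,T)\gtrsim\beta/\alpha .
\]
Propositions \ref{p1} and \ref{p2} also give the lower bounds $\alpha$ and $\min\{1,1/(\beta T)\}$. If $\beta T\le1$, the last one suffices. Otherwise the product of the three is $1/T$, so one of them is at least $T^{-1/3}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Substituting the stated stepsizes gives the upper bounds. For $\alpha\le\beta$, let $\epsilon$ be the largest of $1/(\alpha T)$, $\beta$ and $c^{4/3}$. Then $\alpha=c\beta\le\epsilon^{7/4}$, so $1/T\le\alpha\epsilon\le\epsilon^{11/4}$. With $c^2$ in place of $c^{4/3}$, we get $1/T\le\epsilon^{5/2}$. For $\alpha>\beta$, the bound $T^{-1/3}$ is at least as large as both rates.
\end{proof}

\section{Proof of Supporting Lemmas}\label{supp}
\begin{proof}[Proof of Lemma \ref{reg}]
From $\nabla\pi_\theta=\pi_\theta\psi_\theta$ we get, uniformly in $s$,
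\[
\sum_a\|\nabla\pi_\theta(a|s)\|\le B,\qquad\sum_a\|\nabla\pi_\theta(a|s)-\nabla\pi_{\theta'}(a|s)\|\le(L+B^2)\|\theta-\theta'\|.
\]
So $P_\theta$ and $r_\theta$ are regular. Consider bounded functions modulo constants, with the norm $\spn$. On this space, $\|P_\theta^n\|\le2m\rho^n$. Hence $I-P_\theta$ has a uniformly bounded inverse there, and the inverse is regular by the resolvent identity.

Let $\widetilde R_\theta f$ be the representative of $(I-P_\theta)^{-1}f$ that vanishes at a fixed state. Then $f-(I-P_\theta)\widetilde R_\theta f$ is constant, and integration shows that it equals $\mu_\theta f$. Also $R_\theta f=\widetilde R_\theta f-\mu_\theta\widetilde R_\theta f$. Products of regular maps are regular, so $\mu_\theta$, $R_\theta$, $J=\mu_\theta r_\theta$ and $V_\theta=R_\theta r_\theta$ are regular. For $\bar\phi$, apply the Lipschitz bound on $\mu_\theta$ to $\Vh_z$ with $\|z\|=1$.
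\end{proof}

\begin{proof}[Proof of Lemma \ref{norms}]
For the first bound, drop the index $\theta$ and assume $\mu f=0$. Cauchy--Schwarz for the signed measure $P^n(s,\cdot)-\mu$ gives
\[
(P^nf(s))^2\le2m\rho^n\big(P^nf^2(s)+\mu f^2\big).
\]
Choose $n\ge1$ with $16m\rho^n\le1$. Integrating gives $\|P^nf\|\le\|f\|/2$ in $L^2(\mu)$. Since $P$ is a contraction on this space, Jensen's inequality yields
\[
\|f\|/2\le\|f-P^nf\|\le n\|f-Pf\|\le n\sqrt{2\mathcal E(f)} .
\]

For the second bound, let $\theta\ne\xi$, $g=(f-\mu_\xi f)^2$ and $n=\lfloor1/(B\|\theta-\xi\|)\rfloor$. Since $\pi_\theta\le e^{B\|\theta-\xi\|}\pi_\xi$, we have $P_\theta^ng\le eP_\xi^ng$. Thus
\[
|f|_\theta^2\le\mu_\theta g\le\mu_\xi P_\theta^ng+m\rho^n\spn(f)^2\le e|f|_\xi^2+C\|\theta-\xi\|^4\spn(f)^2 .
\]
Taking square roots proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{noise}]
Let $\hat F_t=R_{\theta_t}F_t$, so that $F_t-\mu_{\theta_t}F_t=\hat F_t-P_{\theta_t}\hat F_t$. Then
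\[
\E[F_t(s_t)-\mu_{\theta_t}F_t]=\E[\hat F_t(s_t)-\hat F_{t+1}(s_{t+1})]+\E(\hat F_{t+1}-\hat F_t)(s_{t+1}).
\]
The first term telescopes. By Lemma~\ref{reg}, we have $\|\hat F_t\|_\infty\le C\|F_t\|_\infty$ and
\[
\|\hat F_{t+1}-\hat F_t\|_\infty\le C\|F_{t+1}-F_t\|_\infty+C\alpha\|F_t\|_\infty .
\]
This proves (i). For (ii), apply (i) to the conditional mean of $F_t(O)$ given $s$ under $\pi_{\theta_t}$. This function is bounded by $M$ and changes by at most $CM\beta$ per step.
\end{proof}

\begin{proof}[Proof of Lemma \ref{comp}]
Fix a countable dense subset of the ball of radius $U$. Let $w^\circ(\xi)$ be its first element $w$ with $|\Vh_w-V_\xi|_\xi<2\ell^2$. Such an element exists because $\eapp\le\ell^2$, and the choice is measurable in $\xi$ by Lemma~\ref{reg}. Put $e_\xi:=\Vh_{w^\circ(\xi)}-V_\xi$. Lemma~\ref{norms} gives
\begin{equation}\label{e}
|e_\xi|_\theta\le C(\ell^2+\|\xi-\theta\|^2)\qquad\text{for all }\xi,\theta .
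\end{equation}

\emph{Construction.} Let $\nu_0$ be the point mass at $\bt_0$. If $\bt_{t+1}=\bt_t$, set $\nu_{t+1}=\nu_t$. Otherwise write $\bt_{t+1}-\bt_t=bu$ with $b>0$ and $\|u\|=1$, and set
\[
\ell'=\max\{\ell,b\},\qquad p=b/\ell',\qquad\xi_t=\bt_t+\ell'u,\qquad\nu_{t+1}=(1-p)\nu_t+p\,\mathrm{Dirac}(\xi_t).
\]
By induction, $\nu_t$ has mean $\bt_t$. Its variance $\Sigma_t=\int\|\xi-\bt_t\|^2d\nu_t$ satisfies
\[
\Sigma_{t+1}=(1-p)\Sigma_t+p(1-p)\ell'^2 .
\]
Either $\ell'=\ell$ or $p=1$, so $\Sigma_t\le\ell^2$ for all $t$. Define $w_t:=\int w^\circ\,d\nu_t$. This sequence is adapted, and $\|w_t\|\le U$.

\emph{Accuracy.} We have
\[
\Vh_{w_t}-V_\theta=\int e_\xi\,d\nu_t+\Big(\int V_\xi\,d\nu_t-V_{\bt_t}\Big)+(V_{\bt_t}-V_\theta).
\]
By \eqref{e}, the first term has $|\cdot|_\theta$-seminorm at most $C(\ell^2+\|\theta-\bt_t\|^2)$. The second is at most $C\ell^2$, because the linear Taylor term integrates to zero. The third is at most $C\|\theta-\bt_t\|$. The left side is always bounded by $C$, so the term $\|\theta-\bt_t\|^2$ can be dropped.

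\emph{Speed.} The step $w_{t+1}-w_t=p(w^\circ(\xi_t)-w_t)$ has norm at most $2Ub/\ell'$. This suffices if $\ell'\ge R:=\lambda^{1/4}$. Otherwise we interpolate, as in the Landau--Kolmogorov inequality. Set
\[
\gamma=\ell'/R<1,\qquad\xi'=\bt_t+Ru,\qquad z=w^\circ(\xi_t)-(1-\gamma)w_t-\gamma w^\circ(\xi').
\]
Then $\xi_t=(1-\gamma)\bt_t+\gamma\xi'$, and
\[
\Vh_z=e_{\xi_t}-(1-\gamma)(\Vh_{w_t}-V_{\bt_t})-\gamma e_{\xi'}+\big[V_{\xi_t}-(1-\gamma)V_{\bt_t}-\gamma V_{\xi'}\big].
\]
By \eqref{e}, the accuracy bound and Lemma~\ref{reg},
\[
|\Vh_z|_{\bt_t}\le C(\ell'^2+\gamma R^2)\le C\gamma\sqrt\lambda .
\]
Since $\lambda\|z\|^2\le2|\Vh_z|_{\bt_t}^2$, we get $\|z\|\le C\gamma$. Therefore $\|w^\circ(\xi_t)-w_t\|\le\|z\|+2U\gamma\le C\gamma$, and the step has norm at most $Cp\gamma=Cb/R$.
\end{proof}

\end{document}
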